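# When Does Selective Co-Training Keep the Social Circles It Has Found?

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective co-trained spectral clustering detects social circles by letting the sparse views of an ego network reweight each other's observed edges. This paper asks: if every view has already found the right circles, does the method keep them? We answer in a planted partition model with $n$ alters and $k$ equal circles. Each of $T$ views observes each edge independently with probability $n^{-\alpha}$, where $\alpha\in(0,1)$ is irrational, and K-means is solved exactly. With high probability, all views start out correct, and they stay correct forever if $\alpha<1/T$. For $\alpha>1/T$ we have two findings. First, when alters are equally active, the circles survive if the mixing between them is below an explicit staircase function of $\alpha$, and some view loses them if it is above. The staircase is not monotone, so observing more edges can cause failure. Second, if $k-1$ alters are sufficiently less active than the rest, the method permanently outputs those alters as singletons and everyone else as one circle. In the same model, letting each view also vote on its own edges removes both failures.

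## 1 Introduction

The friends of a social network user, called alters, are related through friendships, replies, re-tweets and shared topics. Each relation gives a view of the user's ego-net, and many views are sparse. Lan, Yang, Li, Luo and Huan [1] attribute this sparseness to incomplete observation. They propose *selective co-trained spectral clustering* (scsc), in which every view repeatedly strengthens or weakens the edges of the other views according to its own clustering, and abstains on pairs that it has not observed.

The method is meant to make transfer between incomplete views safe. This suggests a basic question that, to our knowledge, has not been asked: *can it lose circles on which all views already agree correctly?* One would expect not, since correct votes only strengthen edges inside circles and weaken edges between them.

We show that it can. Abstention makes the reinforcement uneven. An edge seen by all views grows much faster than an edge seen by one, and a few such edges can capture the leading eigenvectors before typical edges benefit at all.

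Our contributions concern the random model used in the simulations of [1], extended to $T$ views, with the conventions of Sections 2 and 4.1. For equally active alters, we locate the boundary between keeping and losing the circles over an unlimited number of rounds, and we find the round of the first error up to an additive constant. With $k-1$ sufficiently inactive alters, we show that the sampling rate $n^{-1/T}$ separates permanent success from permanent collapse. We also prove that a one-term change to the update repairs both failures.

Section 2 sets up the problem and Section 3 describes the views. Section 4 contains the results and proofs, and Section 5 relates them to the evaluation in [1]. Related work, discussions and the conclusion follow in Sections 6 to 8.

## 2 Notations and Problem Settings

We write $\circ$ for the Hadamard product, $\succeq$ for the Loewner order, $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbf 1_S$ for the indicator vector of a set $S$. The Laplacian and the degree matrix of a weighted graph $F$ are $\mathcal L_F$ and $\Delta_F$.

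Fix $k,T\ge2$ and $0<q<p\le1$. The $n$ alters form equal circles $S_1,\dots,S_k$. Alter $i$ has an *activity* $\theta_i\in(0,1]$, and $\Theta=\mathrm{diag}(\theta_i)$. All activities equal 1, except for a fixed number of *lazy* alters whose activities are fixed smaller constants. The ego-net is *uniform* if it has no lazy alter.

The underlying graph contains each edge $ij$ independently, with probability $\theta_i\theta_jp$ inside a circle and $\theta_i\theta_jq$ across circles. Each view observes each edge independently with probability $s=n^{-\alpha}$. We take $\alpha\in(0,1)$ irrational to exclude boundary cases. The similarity matrix $K^{(t)}$ is the adjacency matrix of view $t$ with its diagonal set to 1, as in [1, Section 5.1]. Define

$$d=\frac{ns\,(p+(k-1)q)}{k},\qquad \beta=\frac{kq}{p+(k-1)q},\qquad m_0=\frac{\ln d}{T-1}.\tag{1}$$

Here $d$ is the typical degree in one view. The *mixing* $\beta\in(0,1)$ is small when the circles are well separated.

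A partition is *correct* if it equals $\{S_1,\dots,S_k\}$. It is *collapsed* if one cluster contains all but $o(n)$ alters. "With high probability" (whp) means with probability tending to 1 as $n\to\infty$.

Constants never depend on $n$ or on the round. The letter $c$ is a positive constant and $\varepsilon=n^{-c}$, where $c$ may decrease between occurrences. For vectors and matrices, $O(\cdot)$ refers to $\|\cdot\|$ and $O_\infty(\cdot)$ to the largest absolute entry.

## 3 Multiple Incomplete Views of an Ego-Net

### 3.1 A Motivating Example

The following calculation is informal. A correct round multiplies an edge inside a circle by $e$ for each other view that observes it. After $m$ rounds, self-similarities and within-circle edges seen by all views have weight $\tau=e^{m(T-1)}$. Most edges are seen by one view only and still have weight 1.

Suppose two alters share an edge of weight $\tau$. The pair has boundary about $2d$ and volume about $4\tau+2d$. The true circles correspond to the normalized Laplacian eigenvalue $\beta d/(\tau+d)$. Once $\tau\gg d$, the pair is therefore the better cut if $\beta>1/2$.

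This happens near round $m_0$. Reinforcement of the bulk of the edges becomes noticeable only when $se^m\approx1$. That comes first exactly when $s\gg n^{-1/T}$.

### 3.2 Structure of the Views

Fix a view. One of its edges has *level* $\ell$ if exactly $\ell$ other views observe it. Put

$$\pi_\ell=\tbinom{T-1}{\ell}s^{\ell+1}(1-s)^{T-1-\ell}.$$

Call level $\ell$ and its edges *dense* if $\alpha(\ell+1)<1$, and *rare* otherwise. Level 0 is dense. Let $W$ consist of the lazy alters and the endpoints of rare edges.

**Lemma 1.** *Whp the following hold in every view.*

1. *Let $B$ be the $S_a\times S_{a'}$ block of the adjacency matrix of a dense level $\ell$. Let $u=p$ if $a=a'$, and $u=q$ otherwise. Then row $i$ of $B$ sums to $(\theta_i+O(\varepsilon))u\pi_\ell n/k$, and $\|B-u\pi_\ell\mathbf 1\mathbf 1^\top\|\le\varepsilon n\pi_\ell$.*
2. *The rare edges form a forest that has components of bounded size and avoids the lazy alters. Also $|W|\le\varepsilon n$, and for dense $\ell$ every alter has at most $\varepsilon n\pi_\ell$ level-$\ell$ neighbors in $W$.*
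3. *Let $\ell$ be rare and $r\ge2$. If $r<\alpha(\ell+1)(r-1)$, no tree on $r$ vertices consists of level-$\ell$ edges. Otherwise every tree on $r$ vertices occurs at least $k$ times as a component of the rare forest, inside $S_1$ and with all edges of level $\ell$.*

*Proof.* Levels are independent across pairs of alters, and $n\pi_\ell\ge n^c$ for dense $\ell$. The row sums follow from Chernoff's bound. The matrix Bernstein inequality [2] gives $\|B-\mathbb EB\|=O(\sqrt{n\pi_\ell\ln n})$. The lazy rows and columns and the diagonal change $\mathbb EB$ by $O(\pi_\ell\sqrt n)$.

A pair is a rare edge with probability $O(n^{-1-c})$. So the expected number of rare trees on $r$ vertices is $O(n^{1-c(r-1)})$. The expected numbers of rare cycles of bounded length and of rare edges at lazy alters are $o(1)$. Markov's inequality gives the forest structure and the bound on $|W|$. Conditioned on the rare edges, the other pairs are independent and have level $\ell$ with probability at most $2\pi_\ell$. Chernoff's bound then limits the neighbors in $W$.

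Part 3 is the classical tree threshold [3]. The expected number of copies has order $n^{r-\alpha(\ell+1)(r-1)}$. If it tends to 0, use Markov's inequality. Otherwise, note that a given copy is a component with probability $1-o(1)$. Distinct components cannot overlap, and disjoint ones are asymptotically independent, so Chebyshev's inequality applies. ∎

Everything below is deterministic on this event, so it holds for all rounds at once.

## 4 Selective Co-Training on Incomplete Views

### 4.1 Selective Co-Trained Spectral Clustering: A Revisit

Let $D$ be the diagonal matrix of row sums of $K$. The columns of $U$ are $k$ orthonormal leading eigenvectors of $D^{-1/2}KD^{-1/2}$. A view runs K-means on the rows of $U$. Its vote is $C_{ij}=1$ if $i$ and $j$ share a cluster, and $C_{ij}=-1$ otherwise.

In round 0 every view clusters its input. In each later round, views $t=1,\dots,T$ in turn apply

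$$K^{(t)}\leftarrow K^{(t)}\circ\exp\Big(\sum_{t'\ne t}C^{(t')}\circ\mathbb 1\{K^{(t')}\ne0\}\Big)\tag{2}$$

with an entrywise exponential, and then cluster again. The *output* of a round is K-means on the concatenated matrices $U^{(t)}$ of any chosen nonempty set of views.

This is Algorithm 1 of [1] with every view flagged as sparse. The condition $t'\ne t$ appears in the definition of the update in the arXiv text. It also agrees with the worked example in [1, Formulas (24)–(26)], which updates the diagonal too. Section 4.3 treats the version that includes $t'=t$. We take K-means to return a global optimum, with ties broken arbitrarily.

### 4.2 Keeping and Losing Correct Circles

#### 4.2.1 Two Thresholds and their Implications

For $\alpha<1/T$ put $\beta^*=1$. For $\alpha>1/T$ put

$$v=\Big\lfloor\frac{\alpha T}{\alpha T-1}\Big\rfloor,\qquad \beta^*=\frac{v}{3v-2}.\tag{3}$$

By Lemma 1, $v$ is the size of the largest component of the graph of edges seen by all views.

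**Proposition 1.** *In a uniform ego-net, whp every view is correct in round 0, and the following hold.*

*(a) If $\beta<\beta^*$, every view and the output are correct in every round.*

*(b) If $\beta>\beta^*$, some view becomes incorrect. The first such round is $m_0+O(1)$.*

*(c) In case (b) there is a finite set $Z\subset(0,\infty)$ with the following property. Along any sequence of $n$ for which the numbers $e^{m(T-1)}/d$, $m\ge0$, stay bounded away from $Z$, the first incorrect partition is collapsed.*

**Proposition 2.** *Allow lazy alters, and sort the activities as $\theta_{(1)}\le\theta_{(2)}\le\cdots$.*

*(a) If $\alpha<1/T$, whp every view and the output are correct in every round.*

*(b) Suppose $\alpha>1/T$ and $\theta_{(k-1)}<\min\{\theta_{(k)},\beta,\beta^*\}$. There is a constant $\kappa$ such that whp every view and the output are correct in all rounds $m\le m_0-\kappa$. In all rounds $m\ge m_0+\kappa$, they all consist of the $k-1$ laziest alters as singletons and one cluster containing everyone else.*

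These results have several implications. First, the tolerable mixing is not monotone in the amount of data.

| Range of $\alpha T$ | $(0,1)$ | just above 1 | $(4/3,\,3/2)$ | $(3/2,\,2)$ | above 2 |
|---|---|---|---|---|---|
| $\beta^*$ | 1 | just above $1/3$ | $3/7$ | $1/2$ | 1 |

For instance, take six views, five circles, $p=0.8$ and $q=0.2$, so that $\beta=5/8$. The method keeps the circles if $\alpha<1/6$ or $\alpha>1/3$, and loses them in between. Adding views at a fixed sampling rate can likewise turn success into failure.

Second, $1/3$ is a universal constant here. A uniform ego-net with $\beta\le1/3$ is safe for every $T$ and every admissible $\alpha$. Any larger mixing fails for some $\alpha$ just above $1/T$.

Third, the lazy alters of Proposition 2(b) raise the data requirement from any polynomial degree to degree about $n^{1-1/T}$. The requirement grows with the number of views, although each view alone classifies every alter correctly.

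Finally, the condition in Proposition 1(c) only asks that $\ln d$ modulo $T-1$ keep away from finitely many values.

#### 4.2.2 Proof of Propositions 1 and 2

**Notations.** Let $\Pi$ be the orthogonal projection onto vectors that are constant on each circle. Let $J$ be the projection onto constant vectors, and put $\bar P_b=bJ+(1-b)\Pi$. By Cauchy–Schwarz,

$$\|\Pi g\|\le\sqrt{k\,|\mathrm{supp}\,g|/n}\;\|g\|.\tag{4}$$

**Proof Sketch.** We split a view into a well-mixed part and a forest of heavy edges. A block diagonal matrix $Q$ on that forest decides the outcome. If $Q$ is positive definite, every alter is classified correctly. If it has $k$ suitably negative directions, the partition collapses.

**Step 1: describe a view that has received only correct votes.** In round $m$, its diagonal is $\tau=e^{m(T-1)}$. A level-$\ell$ edge has weight $e^{m\ell}$ inside a circle and $e^{-m\ell}$ across circles. Define

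$$a_\pm=\sum_{\ell\text{ dense}}\pi_\ell e^{\pm m\ell},\qquad \rho=\frac nk\big(pa_++(k-1)qa_-\big),\qquad b=\frac{nqa_-}{\rho},\qquad x=\frac\tau\rho.$$

Then $b\le\beta$ and $\rho\ge(1-\varepsilon)d$.

Let $\rho P$ be the weighted adjacency matrix of the dense edges together with the rare edges across circles. Let $\rho H$ be the Laplacian of the rare edges inside circles, and put $M=D/(\rho+\tau)$.

The entries of $\rho\bar P_b$ are $pa_+$ inside circles and $qa_-$ across. Rare cross edges have bounded degree and weight at most 1. So Lemma 1 gives

$$\|P-\bar P_b\|\le\varepsilon,\qquad P\mathbf 1_W=O_\infty(\varepsilon),\qquad Py=\Theta\bar P_by+O_\infty(\varepsilon)\tag{5}$$

for every $y=\Pi y$ with bounded entries.

Let $F$ be the unweighted forest of rare level-$(T-1)$ edges inside circles. Every other rare edge has weight at most $\tau^{(T-2)/(T-1)}\le\varepsilon(\rho+\tau)$. Hence

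$$M=\frac{\Theta+x(I+\Delta_F)}{1+x}+O(\varepsilon),\qquad H\succeq x\mathcal L_F.\tag{6}$$

Put $\mathcal E=(D-K)/\rho=\mathrm{diag}(P\mathbf 1)-P+H$. Let $\mathcal Ef_l=\nu_lMf_l$, where $0=\nu_1\le\nu_2\le\cdots$ and the $f_l$ are $M$-orthonormal. Then $U=M^{1/2}[f_1,\dots,f_k]$. Finally, define

$$Q=\Theta+H-bM,\qquad E=\mathcal E-bM=Q-P+R.\tag{7}$$

By (5), $R=\mathrm{diag}(P\mathbf 1)-\Theta$ is a diagonal matrix of norm $O(\varepsilon)$.

Steps 2 and 3 use only (5), the support of $H$, the bound $0\le b\le\beta$, and two properties of $M$. Its diagonal entries lie between positive constants, and they equal $1+O(\varepsilon)$ outside $W$.

**Step 2: a criterion for correctness.**

**Lemma 2.** *If $Q\succeq\eta I$ for a constant $\eta>0$, then K-means on $U$ is correct. The same holds for a concatenation of such matrices $U$.*

*Proof.* A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse [4, Chapter 6]. The matrix $Q$ is block diagonal, and each block has bounded size and lies in one circle. So $Q^{-1}$ is nonnegative and has bounded row sums.

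Put $\psi=(1-b)Q^{-1}\Theta\mathbf 1$. It has bounded entries, and $\psi_i=1+O(\varepsilon)$ outside $W$. Since $Q\mathbf 1\le\Theta\mathbf 1$, we also have $\psi_i\ge1-b$ for all $i$.

*Approximation in norm.* On $\ker\Pi$, which has codimension $k$, we have $f^\top Ef\ge(\eta-\varepsilon)\|f\|^2$. Thus $\nu_{k+1}\ge b+c$.

Take $y=(\Pi-J)y$ with bounded entries. Since $Hy=0$ and $W$ is small, (5) gives $\|Ey\|\le\varepsilon\sqrt n$. Writing $y=\sum_l\gamma_lf_l$, we get $\sum_l\gamma_l^2(\nu_l-b)^2\le\varepsilon n$. Let

$$f=\sum_{l\le k}\gamma_lf_l,\qquad \Lambda=1+\sqrt n\max_{l\le k}\|f_l\|_\infty.$$

Then

$$\|f-y\|\le\varepsilon\sqrt n,\qquad \|f\|_\infty=O(\Lambda),\qquad Ef=\sum_{l\le k}\gamma_l(\nu_l-b)Mf_l=O_\infty(\varepsilon\Lambda).$$

*Approximation in every entry.* By (7), $Qf=Pf+O_\infty(\varepsilon\Lambda)$. Also $Q(\psi\circ y)=(1-b)\Theta y$, and by (5) this equals $P(\psi\circ y)+O_\infty(\varepsilon)$. So $g=f-\psi\circ y$ satisfies, entrywise,

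$$|g|\le Q^{-1}P|g|+\varepsilon_0\Lambda\mathbf 1.\tag{8}$$

Here we fix $\varepsilon_0=n^{-c}$ so that also $\|g\|\le\varepsilon_0\sqrt n$ and $\|P-\bar P_b\|\le\varepsilon_0$.

For $h\ge h_0:=\sqrt{\varepsilon_0}\,\Lambda$, let $\phi_h=(|g|-h)_+$. Its support has at most $\varepsilon_0n$ elements. So (4) gives $\|P\phi_h\|=O(\sqrt{\varepsilon_0})\|\phi_h\|$.

Substituting $|g|\le h\mathbf 1+\phi_h$ into (8) gives $|g|\le\kappa_1h\mathbf 1+Q^{-1}P\phi_h$ for a constant $\kappa_1\ge1$. Therefore

$$\|\phi_{\kappa_1h}\|=O(\sqrt{\varepsilon_0})\,\|\phi_h\|.$$

After a constant number $j$ of repetitions, $\|\phi_{\kappa_1^jh_0}\|\le1/n$. Hence $\|g\|_\infty\le\varepsilon\Lambda$.

*Rounding.* Apply this to an orthogonal basis $y_1,\dots,y_{k-1}$ of the range of $\Pi-J$, with $\|y_j\|^2=n$. Collect $\mathbf 1$ and the resulting vectors $f$ as the columns of $\Phi$. They all lie in the span of $f_1,\dots,f_k$, and $\Phi^\top M\Phi=n(I+O(\varepsilon))$. Thus $\Lambda=O(1+\varepsilon\Lambda)$, so $\Lambda=O(1)$.

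After a rotation, the row of $\sqrt n\,U$ belonging to $i\in S_a$ is

$$\sqrt{M_{ii}}\,(1,\psi_iw_a)+O(\varepsilon).$$

Here $w_a$ is the common row of $[y_1,\dots,y_{k-1}]$ on $S_a$, so $\langle w_a,w_{a'}\rangle=k\mathbb 1\{a=a'\}-1$.

Outside $W$ this row is $z_a+O(\varepsilon)$, where $z_a=(1,w_a)$. The correct partition therefore costs at most $\varepsilon n$. So every optimal solution has one center within $\varepsilon$ of each $z_a$.

For every $i\in S_a$, including those in $W$, the squared distance to any other center exceeds that to the center near $z_a$ by $2k\sqrt{M_{ii}}\,\psi_i+O(\varepsilon)>0$. Optimal solutions assign rows to nearest centers, which proves the claim. Under concatenation, the costs and these margins add. ∎

**Step 3: a criterion for collapse.**

**Lemma 3.** *If $\nu_k\le b-\eta$ for a constant $\eta>0$, then K-means on $U$ is collapsed.*

*Proof.* Let $f=f_l$ and $\nu=\nu_l$ with $l\le k$. Reading the eigenvector equation outside $W$ gives

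$$(1-\nu)f=\bar P_bf+g+O(\varepsilon),$$

where $g$ is supported on $W$ and $\|g\|=O(1)$. Apply $\Pi-J$ and use (4) to obtain $(b-\nu)(\Pi-J)f=O(\varepsilon)$. So outside $W$, the vector $f$ is within $\varepsilon$ in norm of the constant vector $Jf/(1-\nu)$.

We can thus write the rows of $U$ as $u+\xi_i$. For a fixed $\varepsilon_0=n^{-c}$,

$$\sum_{i\notin W}\|\xi_i\|^2\le\varepsilon_0,\qquad \sum_i\|\xi_i\|^2=O(1),\qquad |W|\le\varepsilon_0n.$$

A cluster $A$ with $|A|\ge\sqrt{\varepsilon_0}\,n$ and centroid $u_A$ then satisfies

$$|A|\,\|u_A-u\|^2=\frac{\|\sum_{i\in A}\xi_i\|^2}{|A|}\le2\varepsilon_0+O\Big(\frac{|W|}{|A|}\Big)=O(\sqrt{\varepsilon_0}).$$

If an optimal partition had two such clusters, merging them would add only $O(\sqrt{\varepsilon_0})$ to the cost.

The merged partition has at most $k-1$ clusters, while $U$ has $k$ orthonormal columns. Its cost is therefore at least 1. So on some cluster, some centered coordinate $y$ has $\|y\|^2\ge1/k^2$. Up to a sign, its positive entries $y_1\ge y_2\ge\cdots$ carry half of this.

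Splitting off the top $r$ of these entries saves at least $ry_r^2$. Since $\sum_r y_r^2\le(1+\ln n)\max_r ry_r^2$, some split saves at least $1/(2k^2(1+\ln n))$. This exceeds the cost of merging, which contradicts optimality. ∎

**Step 4: prove Propositions 1 and 2(a).** We need an inequality for trees.

**Lemma 4.** *Let $F$ be a forest with edge weights in $[0,1]$ and components of at most $v$ vertices. For every $x\ge0$,*

$$\frac{x}{1+x}\Delta_F\preceq\Big(2-\frac2v\Big)I+x\mathcal L_F.$$

*Proof.* Given $f$, root each component at a vertex that maximizes $f_i^2$. For a child $i$ with parent $j$, Cauchy–Schwarz gives $\frac{x}{1+x}f_j^2\le f_i^2+x(f_i-f_j)^2$. Hence

$$\tfrac{x}{1+x}(f_i^2+f_j^2)\le2f_i^2+x(f_i-f_j)^2.$$

Multiply by the edge weights and sum. The non-root vertices carry at most a fraction $1-1/v$ of $\|f\|^2$. ∎

We now argue by induction over the turns of the views. By (6), $M=\Theta+O(x+\varepsilon)$. So there is a constant $x_0>0$ such that

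$$x\le x_0\quad\Longrightarrow\quad Q\succeq\tfrac12(1-\beta)\theta_{(1)}I.\tag{9}$$

If $\alpha<1/T$, level $T-1$ is dense, so $\rho\ge cn^{1-\alpha T}\tau$ and $x\le\varepsilon$ in every round. Lemma 2 then proves Proposition 2(a), and Proposition 1 for these $\alpha$.

From now on let $\alpha>1/T$. Since $x\le2\tau/d$, (9) and Lemma 2 show that all rounds $m\le m_0-\kappa$ are correct for a constant $\kappa$, with or without lazy alters.

For $1\le\ell\le T-1$ put $\zeta=\ell/(T-1)$. As $ds^{T-1}=O(n^{1-\alpha T})$, we have

$$n\pi_\ell e^{m\ell}=O\big((ds^{T-1})^{\zeta}\,d^{1-\zeta}\tau^{\zeta}\big)\le\varepsilon(d+\tau).\tag{10}$$

In a uniform ego-net, (6) and Lemma 4 give

$$Q=(1-b)I+H-\frac{bx}{1+x}\Delta_F+O(\varepsilon)\succeq\Big(1-\frac{\beta}{\beta^*}-\varepsilon\Big)I.\tag{11}$$

With Lemma 2, this proves Proposition 1(a).

Now let $\beta>\beta^*$. For a tree $B$, define

$$Q_B(x)=(1-\beta)I+x\mathcal L_B-\frac{\beta x}{1+x}\Delta_B.$$

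Let $\mu(x)$ be the least eigenvalue of $Q_B(x)$ over all trees with at most $v$ vertices. The function $\mu$ is continuous and $\mu(0)>0$. Its zero set $Z$ is finite, because each $\det((1+x)Q_B(x))$ is a nonzero polynomial.

Testing with $\mathbf 1$ on a tree with $v$ vertices gives $\limsup_{x\to\infty}\mu(x)\le1-\beta/\beta^*<0$. Fix $X$ such that $\mu\le-c$ on $[X,\infty)$.

Consider a round in which $x_m:=\tau/d$ is at most $Xe^{T-1}$. By (10), $\rho=(1+O(\varepsilon))d$ and $b=\beta+O(\varepsilon)$. As long as all earlier votes are correct, we have two rules for any constant $\eta>0$.

* If $\mu(x_m)\ge\eta$, the equality in (11) gives $Q\succeq(\eta-\varepsilon)I$. The view is correct.
* If $\mu(x_m)\le-\eta$, Lemma 1 supplies $k$ components of the rare forest that are level-$(T-1)$ copies of the minimizing tree. Place its bottom eigenvector on each copy. On the span of these $k$ vectors, $f^\top Ef\le(-\eta+\varepsilon)\|f\|^2$, by (7) and $\bar P_b\succeq0$. Thus $\nu_k\le b-c$, and the view is collapsed by Lemma 3.

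The first round with $x_m\ge X$ is $m_0+O(1)$. Either an error occurs before it, or the second rule applies to view 1 in that round. This proves (b). If the $x_m$ stay away from $Z$, one of the two rules applies at every turn up to and including the first error. This proves (c).

**Step 5: prove Proposition 2(b).** The early rounds were handled in Step 4. Let $Y$ be the set of the $k-1$ laziest alters. Choose constants $\omega$ and $X$ with

$$\theta_{(k-1)}(1+1/X)<\omega<\min\{\theta_{(k)},\beta,\beta^*\}.$$

Let $m_1=m_0+O(1)$ be the first round with $\tau\ge Xd$. We show by induction that every turn from round $m_1$ on produces the claimed partition. Votes computed before round $m_1$ may be arbitrary.

In round $m\ge m_1$, level-0 edges have weight 1 and level-$\ell$ edges have weight at most $e^{m\ell}$. Edges at $Y$ have weight at most $e^{m_1\ell}$, since by induction all later votes on them are negative. By (10) and Lemma 1, the edges of positive level at an alter of $Y$ weigh at most $\varepsilon d$ in total.

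Redefine $x=\tau/d$, $\mathcal E=(D-K)/d$ and $M=D/(d+\tau)$. Let $F$ now contain all level-$(T-1)$ edges, with their weights divided by $\tau$. By (10) and Lemma 1, the formula for $M$ in (6) still holds. Dropping the Laplacians of the intermediate levels gives

$$\mathcal E\succeq\Theta-\bar P_\beta+x\mathcal L_F-\varepsilon I.$$

Take $f$ that vanishes on $Y$ and has $Jf=0$. Such vectors form a subspace of codimension $k$. By (4),

$$f^\top\bar P_\beta f\le(1-\beta)\sum_{i\notin W}f_i^2+\varepsilon\|f\|^2.$$

Applying Lemma 4 on the endpoints of rare edges gives

$$f^\top(\mathcal E-\omega M)f\ge(\beta-\omega)\sum_{i\notin W}f_i^2+(\theta_{(k)}-\omega)\sum_{i\text{ lazy}}f_i^2+\Big(1-\frac{\omega}{\beta^*}\Big)\sum_{\substack{i\in W\\ \text{not lazy}}}f_i^2-\varepsilon\|f\|^2\ge0.$$

Hence $\nu_{k+1}\ge\omega$.

For $i\in Y$, we have $\mathcal E\mathbf 1_{\{i\}}=\theta_i\mathbf 1_{\{i\}}+O(\varepsilon)$. So $\mathbf 1_{\{i\}}$ satisfies the eigenvector equation up to $O(\varepsilon)$ with eigenvalue

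$$\frac{\theta_i(1+x)}{\theta_i+x}\le\theta_i(1+1/X)\le\omega-c.$$

It therefore lies within $\varepsilon$ of the range of $U$. That range also contains $M^{1/2}\mathbf 1/\sqrt n$, which is within $\varepsilon$ of $\mathbf 1/\sqrt n$. Thus $\|UU^\top-\Pi_Y\|\le\varepsilon$, where $\Pi_Y$ projects onto vectors that are constant on the clusters of the claimed partition.

A partition with projection $\Pi'$ has K-means cost $\mathrm{tr}((I-\Pi')\Pi_Y)+O(\varepsilon)$. This is $O(\varepsilon)$ for the claimed partition. Any other partition puts some $i\in Y$ in a cluster of size at least two, and so costs at least $1/2-\varepsilon$. Costs add under concatenation, which completes the proof. ∎

### 4.3 Two Modifications of the Update

The growing diagonal may look like the cause of the failure. Deleting it does not help, but adding the view's own vote does.

**Proposition 3.**

*(a) Suppose the input diagonals are zero and the ego-net is uniform. For every $\beta$, whp all views stay correct forever if $\alpha<1/T$, and some view becomes incorrect if $\alpha>1/T$.*

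*(b) Keep the unit diagonals and include $t'=t$ in (2). Then whp every view and the output are correct in every round. This holds for every $\alpha$, $\beta$ and set of lazy alters allowed in Section 2.*

*Proof.* (a) For $\alpha<1/T$, Step 4 applies with $x=0$.

Otherwise, let $j\le T-1$ be the largest level with $\alpha(j+1)<2$. Then $j\ge1$. This level is rare, because either $j=T-1$ or $\alpha(j+1)>2-\alpha>1$. By Lemma 1, no higher level occurs, and $k$ level-$j$ edges inside $S_1$ are components of the rare forest.

Consider the first round with $e^{mj}\ge d/\beta$, and suppose all earlier votes are correct. We have $(se^m)^j=O(n^{1-\alpha(j+1)})$, so $se^m\le\varepsilon$. Hence $\rho=(1+O(\varepsilon))d$ and $b=\beta+O(\varepsilon)$. The matrix $M=D/\rho$ has the properties required in Step 3.

The indicators of the $k$ pairs give $\nu_k\le1/(1+1/\beta)+\varepsilon\le b-c$. By Lemma 3, view 1 collapses.

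(b) Suppose all votes so far are correct, and divide the matrix by $e^m$. Step 1 applies with the cross weights changed to $e^{-m(\ell+2)}$ and $a_-$ changed accordingly. We still have $b\le\beta$ and $\rho\ge cd$, and now also $b=O(e^{-2m})$.

If $x\le x_0$, use (9). Otherwise $\tau\ge cd$, so $b\le\varepsilon$ and $Q\succeq(\theta_{(1)}-\varepsilon)I$. Lemma 2 applies in both cases. ∎

## 5 Implications for Experimental Study

Having no ground truth, Lan et al. score a partition by its *total similarity ratio* [1, Formula (27)]. This is the mean similarity within clusters divided by the mean similarity between clusters, with each mean summed over views. This score can reward the collapse.

In the setting of Proposition 2(b), let $\bar\theta$ be the mean activity of the $k-1$ laziest alters, and evaluate the score on the input matrices. By Lemma 1, the two means are asymptotic to $sp$ and $sq$ for the correct partition. For the collapsed partition they are asymptotic to $d/n$ and $\bar\theta d/n$. The scores thus tend to $p/q$ and $1/\bar\theta$. If $\bar\theta<q/p$, losing the circles is recorded as an improvement.

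Our results are asymptotic and we report no experiments. For orientation only, the ego-nets in [1] have six views and 245 alters on average. At that size $n^{-1/T}\approx0.4$ and $m_0<2$.

## 6 Related Work

### 6.1 Multi-View Spectral Clustering

The method of [1] modifies the co-training scheme of Kumar and Daumé [5]. The deviation bound in [1] concerns one clustering of one incomplete view, and the iteration is discussed through an example and experiments. Multi-view block models have been studied for their recovery limits [6, 7], and iterated reweighting has been evaluated empirically [8]. We know of no earlier guarantee or failure theorem for the iteration (2).

### 6.2 Robustness of Spectral Clustering

Exact recovery by a single spectral step is established in [9, 10], and stability under random edge deletion is studied in [11].

The closest work is by Bhaskara et al. [12]. They construct a nonhomogeneous block model in which raising within-cluster probabilities makes normalized spectral bisection misclassify at least 24% of the vertices. The observation that helpful changes can hurt this algorithm is theirs. Our result differs in three respects. The harmful weights are produced by the algorithm itself, from correct votes on an ordinary block model. The weights are unbounded and very uneven. We also obtain matching conditions for success and failure.

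Eigenvectors that localize on small subgraphs are a known obstacle in sparse graphs [13, 14]. Von Luxburg, Belkin and Bousquet [15] showed that unnormalized spectral clustering degenerates when its eigenvalues enter the range of the degrees. Proposition 2(b) builds on that mechanism, since a dominant diagonal removes the effect of normalization. The truncation in Lemma 2 follows the idea of De Giorgi's level-set iteration.

## 7 Discussions

We have not treated rational $\alpha$, the boundary $\beta=\beta^*$, logarithmic degrees, or row-normalized variants of the rounding step.

In a uniform ego-net, we locate the first error but do not determine what follows it. The circles might return once $se^m$ becomes large, or the views might settle on the same few trees. Permanent collapse is proved only under the assumptions of Proposition 2(b).

Proposition 3(b) shows that the modified method preserves correct circles in our model. It does not show that the method improves incorrect ones.

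## 8 Conclusion

We asked whether selective co-training keeps circles that all views have found. In the planted partition model with independent incomplete views and exact K-means, it does so above the sampling rate $n^{-1/T}$. Below that rate, the answer for equally active alters is set by the largest tree that all views observe, and $k-1$ sufficiently lazy alters force a permanent collapse. Including each view's own vote prevents both failures.

## References

[1] C. Lan, Y. Yang, X. Li, B. Luo and J. Huan. Learning social circles in ego networks based on multi-view social graphs. arXiv:1607.04747, version of July 2016.

[2] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[3] P. Erdős and A. Rényi. On the evolution of random graphs. *Publ. Math. Inst. Hungar. Acad. Sci.*, 1960.

[4] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

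[5] A. Kumar and H. Daumé III. A co-training approach for multi-view spectral clustering. In *ICML*, 2011.

[6] V. Cohen-Addad, T. d'Orsi, S. Lattanzi and R. Nasser. Multi-view stochastic block models. arXiv:2406.04860, 2024.

[7] Y. Zhang, Z. Ma, Q. Zhang, Z. Wang and X. Li. Community detection in the multi-view stochastic block model. arXiv:2401.09510, 2024.

[8] B. Kovács, S. Kojaku, G. Palla and S. Fortunato. Iterative embedding and reweighting of complex networks reveals community structure. arXiv:2402.10813, 2024.

[9] E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Annals of Statistics*, 2020.

[10] S. Deng, S. Ling and T. Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. *JMLR*, 2021.

[11] P. Peng and Y. Yoshida. Average sensitivity of spectral clustering. In *KDD*, 2020.

[12] A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali and W. Wrzos-Kaminska. On the robustness of spectral algorithms for semirandom stochastic block models. arXiv:2412.14315, 2024.

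[13] T. Kawamoto and Y. Kabashima. Limitations in the spectral method for graph partitioning: detectability threshold and localization of eigenvectors. *Physical Review E*, 2015.

[14] Y. Zhang and K. Rohe. Understanding regularized spectral clustering via graph conductance. In *NeurIPS*, 2018.

[15] U. von Luxburg, M. Belkin and O. Bousquet. Consistency of spectral clustering. *Annals of Statistics*, 2008.
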